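# The Size and Learnability of Low-Dimensional Typologies in Optimality Theory

Claude

*Autonomous unpublished manuscript*

*Suppose that a particular system of k constraints in Optimality Theory (OT) has a Vapnik-Chervonenkis dimension (VCD) far below the worst case. Must its typology be small, and must it be easy to learn from errors? Neither follows for concept classes in general, or for weighted constraints. I show that both follow in OT. If the Elementary Ranking Conditions of a system have VCD d, then the system generates at most $k^{2d}$ languages, and the exponent 2d is best possible. For $2d<k$, the worst-case number of mistakes of Constraint Demotion is exactly $d(2k-2d-1)$. A new polynomial-time learner, which is told neither the system nor d, makes only $O(d^4\log(2d)\log k)$ mistakes. The VCD thus determines, up to a polynomial and a factor of $\log k$, how many mistakes are needed to learn any given system efficiently.*

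## 1. Introduction

What does the VCD of a particular constraint system tell us about that system? In OT (Prince and Smolensky 1993), a system consists of a set CON of $k\ge2$ constraints, a set of inputs, and a set of candidates for each input. A ranking of CON selects an optimal candidate for every input. The languages obtained from the $k!$ rankings form the system's **typology**.

I identify candidates for the same input that have the same violations, and call a candidate a **contender** if it is optimal under some ranking. Comparisons between contenders are encoded by Prince's (2002) Elementary Ranking Conditions (ERCs).

**Definition 1**
An **ERC** is a vector $\alpha\in\{\mathrm W,\mathrm L,e\}^k$. For candidates $a,b$ with the same input, $erc(a,b)$ has W where a constraint prefers $a$, L where it prefers $b$, and $e$ elsewhere. The sets of constraints marked W and L are $W(\alpha)$ and $L(\alpha)$. The members of $A(\alpha)=W(\alpha)\cup L(\alpha)$ are **active** on $\alpha$. A ranking makes $\alpha$ **true** if its highest active constraint is in $W(\alpha)$, and **false** if that constraint is in $L(\alpha)$.

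Throughout, $\Omega$ is a nonempty set of ERCs, each with at least one W and one L.

**Definition 2**
A **language** on $\Omega$ is the assignment of truth values produced by a ranking, and $N(\Omega)$ is the number of languages. A subset of $\Omega$ is **shatterable** if rankings produce every assignment of truth values to it. The **VCD** of $\Omega$, written $d$, is the size of its largest shatterable subset.

For an OT system, take $\Omega$ to be the set of ERCs comparing distinct contenders for the same input. Their truth values determine all the winners, so the typology has at most $N(\Omega)$ members. Conversely, any $\Omega$ is realized, up to negations, by a system with one two-candidate input per ERC.

Riggle (2009) shows that $d\le k-1$ and notes that specific systems can have much smaller dimension. He also recalls that the VCD bounds two other quantities from below. One is $\log_2N(\Omega)$. The other is the **mistake bound** of any deterministic learner. This is its worst-case number of errors when it must predict the truth values of a sequence of ERCs under a hidden target ranking, and is told each answer after predicting (Littlestone 1988). I ask whether the VCD also bounds these quantities from above.

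General theory gives little reason to expect so. Sauer's (1972) lemma bounds $N(\Omega)$ by roughly $|\Omega|^d$, but $|\Omega|$ can be exponential in $k$. Harmonic Grammar, which has the same worst-case dimension as OT on pairwise comparisons (Bane, Riggle, and Sonderegger 2010), admits no bound at all. With two weighted constraints, let input $n$ offer the violation vectors $(1,0)$ and $(0,n)$. The winner depends on whether the ratio of the weights exceeds $n$. This system has VCD 1, infinitely many languages, and no finite mistake bound.

Strict domination changes the answer. Section 3 shows that $N(\Omega)\le k^{2d}$, so the best mistake bound of every system lies between $d$ and $2d\log_2k$. Section 4 finds the exact mistake bound of Constraint Demotion in terms of $d$. Section 5 contains the main algorithmic result, an efficient learner whose mistake bound is polynomial in $d$ and logarithmic in $k$. Section 6 treats the VCD of candidates.

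Earlier mistake bounds for OT depend on $k$ alone. Constraint Demotion makes at most $(k^2-k)/2$ mistakes (Tesar and Smolensky 2000; see also Boersma 2009 and Magri 2012). Riggle (2010) obtains $k\log_2k$ by a vote among all consistent rankings, but counting those rankings is #P-complete. When every ERC has just one W and one L, $\Theta(k\log k)$ mistakes are optimal even for learners that must propose a ranking (Alon, Moran, and Moran 2026).

The closest algorithmic work concerns decision lists (Rivest 1987), of which rankings are an instance. Lists of length $\ell$ over $k$ features can be learned with $2^{O(\ell)}\log k$ mistakes by Winnow (Littlestone 1988), or with $2^{\tilde O(\ell^{1/3})}\log k$ mistakes in time $k^{\tilde O(\ell^{1/3})}$ (Klivans and Servedio 2006). Even in combination with Section 2, which supplies lists of length $O(d)$, these bounds are not polynomial in $d$. The learner of Section 5 does better by exploiting the VCD of the whole system. It makes no claim about short decision lists in systems of large VCD.

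## 2. Lists and Essential Constraints

It will be convenient to describe rankings by how they depart from the **default** ranking $\mathbb C_1\gg\dots\gg\mathbb C_k$.

**Definition 3**
A **list** $\pi$ is a sequence of distinct constraints. It stands for the ranking that begins with $\pi$ and continues with the other constraints in default order. Deleting a set $\Delta$ of constraints from $\pi$ gives the list $\pi-\Delta$. A member $c$ of $\pi$ is **essential** if $\pi$ and $\pi-\{c\}$ produce different languages on $\Omega$.

An ERC is therefore decided by the first active member of $\pi$, or by the default ranking if no member is active. Each essential constraint is a switch for some ERC. These switches can interfere with one another, but at least half of them can be operated independently.

**Lemma 1**
No list has more than $2d$ essential members.

**Proof:** For each essential $c$, choose $\alpha_c\in\Omega$ whose truth value changes when $c$ is deleted. Then $c$ is the first member of $\pi$ active on $\alpha_c$. Let $s(c)$ be the second, if there is one.

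Color the essential constraints with two colors, working from the end of $\pi$ to the beginning. Whenever $s(c)$ is essential, give $c$ the opposite color to $s(c)$. Let $I$ be the larger color class. For $c\in I$, the constraint $s(c)$ either does not exist or lies outside $I$.

Now take $\Delta\subseteq I$ and $c\in I$. If $c\notin\Delta$, then $c$ still decides $\alpha_c$ in $\pi-\Delta$. If $c\in\Delta$, then $\alpha_c$ is decided by $s(c)$, or by the default when $s(c)$ does not exist, exactly as in $\pi-\{c\}$. So deleting $\Delta$ changes the value of $\alpha_c$ iff $c\in\Delta$. The ERCs $\alpha_c$ for $c\in I$ are therefore distinct and shatterable, and $|I|\le d$. □

**Corollary 1**
Every language on $\Omega$ is produced by a list of length at most $2d$.

**Proof:** Start with a complete ranking that produces the language, and delete inessential members one at a time until none remains. Lemma 1 bounds the length of the result. □

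Negating an ERC exchanges its W's and L's and reverses its truth value under every ranking. It has no effect on shatterability or essentiality. Once a learner has been told that an ERC is false, I will assume that it works with the negation. Thus W marks the constraints that agree with the target, and L marks those that disagree.

## 3. The Size of a Typology

Corollary 1 bounds the typology with no reference to the number of ERCs.

**Theorem 1**
$N(\Omega)\le k^{2d}$, and some learner for $\Omega$ makes at most $2d\log_2k$ mistakes.

**Proof:** The ranking that a list of length at most $2d$ stands for is determined by its top $\min(2d,k)$ constraints. There are at most $k^{2d}$ choices for these. A learner that follows the majority of the languages consistent with its data discards at least half of them at each mistake (Littlestone 1988). □

The factor 2 came from a two-coloring, and one might suspect that it could be removed. It cannot.

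**Theorem 2**
For all $d\ge1$ and $k\ge4d$, there is an ERC set with VCD $d$ that has at least $(k/4d)^{2d}$ languages. On this set, every deterministic learner can be forced to make at least $2d\log_2(k/4d)$ mistakes.

**Proof:** Let $q=2^h$ be the largest power of two not exceeding $k/2d$, so that $q\ge2$ and $q>k/4d$. Take a complete binary tree with $q$ leaves, and extend each leaf by a path of $q-1$ edges ending in a *tip*. Edges leaving the root have depth 1. Create one ERC for each edge, over two kinds of constraints.

a. For each tip there is a *selector*. It has W on the edges between the root and that tip, and L on all other edges.

b. For each $i=0,\dots,q-2$ there is a *guard* with index $i$. It has L on the edges of depth greater than $h+i$, and $e$ on the rest.

Every ERC receives both a W and an L from the selectors. Given a ranking, consider its highest selector. Let $i$ be the least index of a guard above it, or $q-1$ if there is none. The true ERCs are precisely the first $h+i$ edges on the path to that selector's tip. All choices of tip and of $i$ occur, giving $q^2$ languages.

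No two edges are shatterable. If they lie on a common path from the root, the deeper one is never true alone. Otherwise they are never both true. The VCD is therefore 1.

An adversary can force $h$ mistakes by descending the binary tree. At each vertex it presents the edge to the left child, contradicts the learner, and moves to the child indicated by its answer. It then forces $h$ more mistakes by binary search among the $q$ values of $i$.

Finally, take $d$ copies on disjoint sets of constraints, with $e$ in all other coordinates. This uses $d(2q-1)\le k$ constraints. The copies can be ranked independently, so the VCD is $d$, there are $q^{2d}$ languages, and $2dh$ mistakes can be forced. □

**Example 1**
For $q=2$, one copy consists of $\langle\mathrm W,\mathrm L,e\rangle$, $\langle\mathrm W,\mathrm L,\mathrm L\rangle$, $\langle\mathrm L,\mathrm W,e\rangle$, and $\langle\mathrm L,\mathrm W,\mathrm L\rangle$. There are four languages and no shatterable pair.

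## 4. The Mistake Bound of Constraint Demotion

Implemented directly, the learner of Theorem 1 keeps track of up to $k^{2d}$ lists. Before constructing an efficient replacement, it is worth asking how the standard efficient learner responds to a small VCD.

**Definition 4**
A **stratification** of a set of true ERCs is a map $h:\mathrm{CON}\to\{1,2,\dots\}$ such that, for each $\alpha$ in the set and each $c\in L(\alpha)$, some $c'\in W(\alpha)$ has $h(c')<h(c)$.

The target ranking is a stratification, and the pointwise minimum of two stratifications is another. There is therefore a least one. This is the hierarchy computed by Recursive Constraint Demotion (Tesar and Smolensky 2000).

By **Constraint Demotion** I mean the learner that stores the ERCs on which it has erred and computes their least stratification, as in Tesar (1997). It predicts with a total ranking that refines this stratification, under any fixed rule for breaking ties.

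**Lemma 2**
The least stratification of the stored ERCs takes exactly the values $1,\dots,n$, for some $n\le2d+1$.

**Proof:** Let $n$ be the largest value, and choose $c_n$ with $h(c_n)=n$. Suppose that $h(c_{t+1})=t+1\ge2$. Some stored $\alpha_t$ has $c_{t+1}\in L(\alpha_t)$ and $\min_{W(\alpha_t)}h=t$, because otherwise $h(c_{t+1})$ could be reduced by one. Choose $c_t\in W(\alpha_t)$ with $h(c_t)=t$, and continue down to $t=1$.

No constraint with $h<t$ is active on $\alpha_t$. The list $(c_1,\dots,c_n)$ therefore makes $\alpha_t$ true, and deleting $c_t$ makes it false. Hence $c_1,\dots,c_{n-1}$ are essential, and Lemma 1 gives $n-1\le2d$. □

**Theorem 3**
Let $2d<k$. On any ERC set with VCD at most $d$, Constraint Demotion makes at most
$$\sum_{j=1}^{2d}(k-j)=d(2k-2d-1)$$
mistakes. Conversely, consider any deterministic learner that is not told $\Omega$ and commits to a ranking before seeing each ERC. It can be forced to make this many mistakes on some set with VCD at most $d$.

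**Proof:** Suppose Constraint Demotion errs on $\alpha$ and replaces $h$ with $h'$. Then $h'\ge h$ pointwise. Because of the error, some $c\in L(\alpha)$ has $h(c)\le\min_{W(\alpha)}h$. It follows that $h'(c)>\min_{W(\alpha)}h'\ge h(c)$. So each mistake increases
$$\sum_c\,(h(c)-1)=\sum_{j\ge1}|\{c:h(c)>j\}|.$$
By Lemma 2, the $j$th term on the right is at most $k-j$ for $j\le2d$ and is zero thereafter. This proves the upper bound.

For the lower bound, the adversary works in stages $t=0,\dots,2d-1$. At the start of stage $t$ it has chosen $P_t=\{c_1,\dots,c_t\}$. For $z\notin P_t$, let $\alpha(t,z)$ have $e$ on $P_t$, L on $z$, and W elsewhere. This ERC is false iff $z$ is the highest constraint outside $P_t$.

In each round, the adversary names the learner's highest constraint $z$ outside $P_t$, presents $\alpha(t,z)$, and declares it true. The learner errs. The stage ends when only one constraint outside $P_t$ has not been named in that stage, and this constraint becomes $c_{t+1}$. Stage $t$ thus costs at least $k-t-1$ mistakes. If the required total is reached early, the adversary stops and takes any unnamed constraint as $c_{t+1}$. All the presented ERCs are true of any ranking that begins $c_1,c_2,\dots$.

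It remains to bound the VCD of the presented ERCs. Two distinct ERCs from the same stage are never both false. If a presented $\alpha(t,z)$ is false, then, since $z\ne c_{t+1}$, the constraint $z$ is also the highest outside $P_{t+1}$. This fixes the value of every ERC of stage $t+1$. A shatterable set therefore contains at most one ERC from each pair of stages $\{2i,2i+1\}$, and so at most $d$ in all. □

Constraint Demotion can thus make a quadratic number of mistakes only when the VCD is linear in $k$. On the other hand, stage 0 alone forces $k-1$ mistakes at VCD 1. A learner with a logarithmic bound must give up committing to a single ranking.

## 5. An Efficient Learner with a Logarithmic Mistake Bound

The learner searches for the short list of Corollary 1 by repeatedly doubling the weights of a light set of constraints that contains a member of that list. This way of reweighting is due to Littlestone (1988) and Clarkson (1995). The difficulty is to find such a set at the cost of few mistakes. For this the learner holds votes among active constraints, in the manner of the "specialists" of Freund et al. (1997), and then takes fusions of the ERCs on which the votes failed.

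First, add a constraint $\mathbb C_0$ that speaks for the default ranking. It has W on the ERCs that the default makes true and L on the others. Write $\mathrm{CON}^+$ for the enlarged set. No new languages arise, because a list containing $\mathbb C_0$ has the same effect as the part of it that precedes $\mathbb C_0$. In particular, the VCD is unchanged. By Corollary 1, the target language is produced by a list $\pi^*$ of at most $2d+1$ members that ends in $\mathbb C_0$.

**Definition 5**
For a nonempty set $X$ of true ERCs, $H(X)$ is the set of constraints in $\mathrm{CON}^+$ that have W on some member of $X$ and L on none. In Prince's (2002) terms, these are the W coordinates of the **fusion** of $X$.

**Lemma 3**
$H(X)$ contains a member of $\pi^*$.

**Proof:** Take the first member of $\pi^*$ that is active on some ERC in $X$. It decides every ERC in $X$ on which it is active, and all of these are true. □

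The learner is defined in terms of a guess $D$ at the VCD. Set
$$r=2D+1,\qquad J=4r,\qquad\lambda=\lceil\log_2r\rceil,\qquad\varepsilon=\frac1{512\,r^2\lambda},\qquad\theta=\frac{\varepsilon}{8J}=\frac1{2^{14}r^3\lambda}.$$

**Definition 6**
The **panel learner** gives every constraint in $\mathrm{CON}^+$ initial weight 1 and proceeds in phases. Weights are fixed during a phase, and the **mass** $p(S)$ of a set $S$ is its share of the total weight. Each phase begins with **panels** $S_1=\dots=S_J=\mathrm{CON}^+$ and empty **records** $X_1,\dots,X_J$. On receiving $\alpha$, the learner computes $a_i=p(S_i\cap A(\alpha))$ for every $i$.

a. Suppose $a_1+\dots+a_J\ge\varepsilon$. Let $j$ be least such that $a_1+\dots+a_j\ge\varepsilon$. Each active constraint votes for its own value on $\alpha$ with its mass, once for each of $S_1,\dots,S_j$ that contains it. The learner follows the majority, predicting *true* in a tie.

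After a mistake, with $\alpha$ oriented so as to be true, let $l_i=p(S_i\cap L(\alpha))$. For each $i\le j$ such that
$$l_i\ge a_i/4+\theta,\tag{1}$$
the learner adds $\alpha$ to $X_i$ and expels $L(\alpha)$ from $S_i$.

b. Suppose $a_1+\dots+a_J<\varepsilon$. The learner predicts *true*.

After a mistake, it chooses a set of least mass among $H(\{\alpha\})$ and the sets $H(X_i)$ with $X_i$ nonempty. It doubles the weights in that set and begins a new phase.

Nothing changes after a correct prediction.

**Lemma 4**
A phase contains at most $2^{14}r^3\lambda+1$ mistakes.

**Proof:** Consider a mistake of type (a), and put $a=a_1+\dots+a_j\ge\varepsilon$. The majority was wrong, so $l_1+\dots+l_j\ge a/2$. The indices that fail (1) contribute at most $a/4+J\theta=a/4+\varepsilon/8$ to this sum. The other panels therefore lose a total mass of at least $a/4-\varepsilon/8\ge\varepsilon/8$. The masses of the panels initially sum to $J$, so there are at most $8J/\varepsilon=2^{14}r^3\lambda$ such mistakes. A phase has at most one mistake of type (b). □

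The next lemma is the central step. It limits the number of recorded ERCs that can each be supported by a surviving constraint of their own.

**Lemma 5**
At the end of a phase, let $Y\subseteq X_i$. Suppose that for each $\alpha\in Y$ some $c_\alpha\in S_i$ is active on $\alpha$ and on no other member of $Y$. Then $|Y|\le247\,d\lambda$.

**Proof:** Because $c_\alpha$ was never expelled from $S_i$, it has W on $\alpha$. The plan is to use expelled constraints to make many members of $Y$ false at once. The constraints $c_\alpha$ can then switch them on individually.

For $\alpha\in Y$, let $G_\alpha$ be the set expelled from $S_i$ when $\alpha$ was recorded. These sets are pairwise disjoint. By (1), $\theta\le p(G_\alpha)\le1$, and the members of $W(\alpha)$ that were then in the panel had mass at most $3p(G_\alpha)$.

Divide $Y$ into classes according to which interval $[2^s\theta,2^{s+1}\theta)$ contains $p(G_\alpha)$. The number of classes is at most
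$$1+\log_2(1/\theta)=15+3\log_2r+\log_2\lambda\le19\lambda.$$
It suffices to show that each class $Z$ has at most $13d$ members. Let its interval be $[\mu,2\mu)$.

For each $\beta\in Z$, choose $g_\beta\in G_\beta$ at random in proportion to mass. Say that $\alpha,\beta\in Z$ *clash* if $\alpha$ was recorded before $\beta$ and $g_\beta\in W(\alpha)$. Fix $\alpha$. The sets $G_\beta$ for later $\beta$ are disjoint, and all of them lay in the panel when $\alpha$ was recorded. So the expected number of later ERCs that clash with $\alpha$ is
$$\sum_{\beta\in Z\text{ later than }\alpha}\frac{p(G_\beta\cap W(\alpha))}{p(G_\beta)}\ \le\ \frac{3p(G_\alpha)}{\mu}\ \le\ 6.$$
Fix a choice of the $g_\beta$ with at most $6|Z|$ clashes. By Turán's theorem, a graph with $n$ vertices and average degree at most 12 has an independent set of size at least $n/13$. Hence there is a clash-free set $I\subseteq Z$ with $|I|\ge|Z|/13$.

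Given $T\subseteq I$, form the list consisting of the $c_\alpha$ with $\alpha\in T$, followed by the $g_\beta$ with $\beta\in I$ in order from latest to earliest. If $\alpha\in T$, then $c_\alpha$ decides $\alpha$ and makes it true. If $\alpha\in I-T$, then none of the listed $c$'s is active on $\alpha$. Every $g_\beta$ preceding $g_\alpha$ has $e$ or L on $\alpha$, since there are no clashes, and $g_\alpha$ has L. So $\alpha$ is false.

Thus $I$ is shatterable, which gives $|Z|\le13|I|\le13d$. □

**Lemma 6**
If $D\ge d$, then the set doubled at the end of a phase has mass at most $1/(2r)$.

**Proof:** Suppose some record $X_i$ is empty. Then $S_i=\mathrm{CON}^+$, so the ERC $\alpha$ that ended the phase satisfies $p(H(\{\alpha\}))\le a_i<\varepsilon$, which suffices.

Suppose instead that all records are nonempty, and let $S_1,\dots,S_J$ denote the final panels. Then $H(X_i)\subseteq S_i$. Split $H(X_i)$ into
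$$U_i=H(X_i)\cap(S_1\cup\dots\cup S_{i-1})\qquad\text{and}\qquad V_i=H(X_i)-U_i.$$
The sets $V_i$ are pairwise disjoint, so some $i$ has $p(V_i)\le1/J=1/(4r)$. Fix this $i$.

When an ERC $\alpha$ was added to $X_i$, we had $i\le j$ and hence $a_1+\dots+a_{i-1}<\varepsilon$. Panels only shrink, so $p(U_i\cap A(\alpha))<\varepsilon$ for every $\alpha\in X_i$.

Choose a minimal $Y\subseteq X_i$ whose active sets cover $U_i$. By minimality, each $\alpha\in Y$ has a constraint in $U_i\subseteq S_i$ that is active on $\alpha$ and on no other member of $Y$. Lemma 5 and $d<r/2$ now give
$$p(U_i)\le|Y|\,\varepsilon\le\frac{124\,r\lambda}{512\,r^2\lambda}<\frac1{4r}.$$
Adding the bounds for $U_i$ and $V_i$ gives $p(H(X_i))\le1/(2r)$. □

**Theorem 4**
There is a deterministic learner that is told only $k$, spends time polynomial in $k$ on each example, and makes $O(d^4\log(2d)\log k)$ mistakes on every ERC set with VCD $d$.

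**Proof:** First run the panel learner with a guess $D\ge d$. By Lemma 3, every completed phase doubles the weight of a member of $\pi^*$, which has at most $r$ members. After $t$ phases, some weight is therefore at least $2^{t/r}$. By Lemma 6, the total weight is at most $(k+1)(1+1/(2r))^t$. Taking logarithms gives
$$\frac tr\ln2\le\ln(k+1)+\frac t{2r},$$
so $t\le6r\ln(k+1)$. By Lemma 4, the number of mistakes is at most
$$B(D)=\bigl(6r\lceil\log_2(k+1)\rceil+1\bigr)\bigl(2^{14}r^3\lambda+1\bigr).$$

If $d$ is unknown, begin with $D=1$. Restart with $D$ doubled whenever the current run exceeds $B(D)$ mistakes. The last guess is less than $2d$. The bounds $B(D)$ grow at least geometrically, so the total is $O(d^4\log(2d)\log k)$.

Since $D<2d<2k$, the number of panels and the number of mistakes are polynomial in $k$. So are the sizes of the records and the bit lengths of the weights. Each step thus takes polynomial time. □

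Because the learner is never told $\Omega$, the bound holds with $d$ equal to the VCD of the ERCs that it actually encounters. It also carries over to the prediction of outputs.

**Corollary 2**
Given the contenders for each input, winners can be predicted with $O(d^4\log(2d)\log k)$ mistakes, in time polynomial in the size of the tableau.

**Proof:** Hold a knockout tournament among the contenders, letting the learner of Theorem 4 decide each match. If the predicted winner is wrong, then the true winner lost a match. Report the ERC of that match to the learner as a mistake. Each wrong prediction is then one of the learner's mistakes. □

## 6. The VCD of Candidates

Riggle (2009) also considers a second dimension. A set of candidates is shatterable if each of its subsets is exactly the part that is optimal under some ranking. Write $v$ for the size of the largest such set.¹ A version of Lemma 1 holds for $v$, but it involves the number of contenders.

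**Theorem 5**
If every input has at most $m\ge2$ contenders, then the typology has at most $k^{2(m-1)v}$ languages.

**Proof:** In this proof, call a member $c$ of a list $\pi$ essential if deleting it changes the winner for some input. As in Corollary 1 and Theorem 1, it suffices to show that at most $2(m-1)v$ members are essential.

For each essential $c$, choose a winner $a_c$ under $\pi$ that loses to a contender $b_c$ under $\pi-\{c\}$. Then $c$ is the first member of $\pi$ active on $erc(a_c,b_c)$. Draw an arrow from $c$ to the second, if there is one. For each other contender $b\ne a_c$ for that input, draw an arrow from $c$ to the first member of $\pi$ active on $erc(a_c,b)$, if that member exists and is not $c$.

At most $m-1$ arrows leave each essential constraint. Within a set of $n\ge1$ essential constraints there are at most $(m-1)n-1$ arrows, because its last member has no arrow of the first kind into the set. Some member of the set therefore has at most $2m-3$ neighbors in it. By induction, the essential constraints can be colored with $2m-2$ colors so that no arrow joins two of the same color.

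Let $I$ be a color class, and take $\Delta\subseteq I$. If $c\in I-\Delta$, then every comparison of $a_c$ with another contender is decided in $\pi-\Delta$ just as in $\pi$, so $a_c$ is optimal. If $c\in\Delta$, then $erc(a_c,b_c)$ is decided just as in $\pi-\{c\}$, so $a_c$ is not optimal. The candidates $a_c$ for $c\in I$ are thus shatterable, and $|I|\le v$. □

The exponent must indeed grow with the product of $m$ and $v$.

**Theorem 6**
Let $m\ge3$ and $t\ge1$, and suppose $q=\lfloor k/((m-1)t)\rfloor\ge2$. There is a system with at most $m$ candidates per input, with $v\le2t$, and with at least $q^{(m-2)t}$ languages.

**Proof:** Take a constraint $z$ and $m-2$ disjoint groups of $q$ further constraints. For each set $\tau$ consisting of one constraint from each group, create an input with the following candidates.

| candidate | violations of $z$ | other violations |
|---|---|---|
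| $o_\tau$ | 2 | none |
| $y_\tau$ | 1 | one of each group constraint outside $\tau$ |
| $u_{\tau,i}$ for $1\le i\le m-2$ | 0 | one of each constraint in group $i$ |

Let $P$ be the set of group constraints ranked above $z$. If $P$ misses a group, then some $u_{\tau,i}$ wins, with $i$ independent of $\tau$. If $P$ meets every group, then $y_\tau$ wins when $P=\tau$, and $o_\tau$ wins otherwise. The choices $P=\tau$ give $q^{m-2}$ distinct languages.

Consider a shatterable set with at least two members, all of which must be optimal together under some ranking. It cannot contain $u_{\tau,i}$, since the other members would have the form $u_{\tau',i}$ and would be optimal under the same rankings. It cannot contain $y_\tau$, since the other members would have the form $o_{\tau'}$ and would be optimal whenever $y_\tau$ is. So it consists of $o$'s. Of any three $o$'s, a ranking rejects none, one, or all three. Hence the set has at most two members.

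Now take $t$ copies of this system on disjoint sets of constraints, leaving unused constraints unviolated. This needs $t((m-2)q+1)\le k$ constraints. The numbers of languages multiply, and a shatterable set contains at most two candidates from each copy. □

## 7. Conclusions

In OT, the VCD of a particular system is more than a lower bound on its complexity. For every ERC set,
$$d\ \le\ \text{best mistake bound}\ \le\ \log_2N(\Omega)\ \le\ 2d\log_2k,$$
and the constant 2 cannot be lowered. Requiring polynomial time raises the mistake bound to at most $O(d^4\log(2d)\log k)$. At fixed $d$, this is exponentially smaller than the worst case for Constraint Demotion, or for any deterministic learner that commits to a ranking. None of these upper bounds depends on how candidates are generated or on how many violations they incur.

Three questions remain. I do not know whether the exponent 4 in Theorem 4 can be reduced, and the constants in its proof are too large to recommend the panel learner for small constraint sets. For candidates, Theorems 5 and 6 determine the exponent of $k$ only up to a constant factor: for fixed $m\ge3$ and $v\ge2$, it lies between $(m-2)\lfloor v/2\rfloor$ and $2(m-1)v$. Finally, Theorem 4 concerns the VCD of ERCs, and I have not shown that an efficient learner can achieve a bound polynomial in $m$, $v$, and $\log k$.

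---

¹ The two dimensions should be kept apart. Any partial order on CON is the optimality condition of a candidate with one competitor per ordered pair. The $2(k-3)$ shatterable partial orders of Duan, Ouyang, and Wang (2024) therefore show that $v$ can exceed the bound of $k-1$ stated in Riggle's Theorem 3. Nothing here relies on that theorem.

## References

Alon, Noga, Shay Moran, and Shlomo Moran. 2026. Sorting from counterexamples. arXiv:2608.21579.

Bane, Max, Jason Riggle, and Morgan Sonderegger. 2010. The VC dimension of constraint-based grammars. *Lingua*, 120(5):1194–1208.

Boersma, Paul. 2009. Some correct error-driven versions of the Constraint Demotion algorithm. *Linguistic Inquiry*, 40(4):667–686.

Clarkson, Kenneth L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499.

Duan, Boyan, Minghui Ouyang, and Zheng Wang. 2024. VC-dimensions between partially ordered sets and totally ordered sets. arXiv:2412.06402.

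Freund, Yoav, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth. 1997. Using and combining predictors that specialize. In *Proceedings of the 29th ACM Symposium on Theory of Computing*, pages 334–343.

Klivans, Adam R. and Rocco A. Servedio. 2006. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7:587–602.

Littlestone, Nick. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318.

Magri, Giorgio. 2012. Convergence of error-driven ranking algorithms. *Phonology*, 29(2):213–269.

Prince, Alan. 2002. Entailed ranking arguments. ROA 500.

Prince, Alan and Paul Smolensky. 1993. *Optimality Theory: Constraint Interaction in Generative Grammar*. Published 2004, Blackwell, Malden, MA.

Riggle, Jason. 2009. The complexity of ranking hypotheses in Optimality Theory. *Computational Linguistics*, 35(1):47–59.

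Riggle, Jason. 2010. Sampling rankings. ROA 1075.

Rivest, Ronald L. 1987. Learning decision lists. *Machine Learning*, 2(3):229–246.

Sauer, Norbert. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147.

Tesar, Bruce. 1997. Multi-recursive constraint demotion. ROA 197.

Tesar, Bruce and Paul Smolensky. 2000. *Learnability in Optimality Theory*. MIT Press, Cambridge, MA.
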